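# A Short Convergence Proof for the Generalized Proximal Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized proximal point method of Kaplan and Tichatschke treats monotone variational inequalities in Hilbert spaces by inexact proximal steps, with approximated data and a possibly degenerate regularizing functional. We give a short proof of all three parts of their convergence theorem under their assumptions. The reserve of monotonicity of the operator is kept out of the Lyapunov function and summed instead. One estimate then serves for boundedness, weak convergence and strong convergence. For the strong convergence, their weak continuity condition on the gradient of the regularizing functional proves to be superfluous. The same estimate shows that the finite element version of the method for minimal surfaces converges in $W^{1,q}$, $1\le q<2$, if the data and the solution belong to $H^2$ and the original summability conditions hold.

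**Keywords:** proximal point algorithms, variational inequalities, Bregman distance, weak regularization, minimal surface problem.

**AMS subject classification:** 47J20, 47H05, 65J20, 65K10

## 1 Introduction

Throughout, $V$ is a real Hilbert space with norm $\|\cdot\|$, dual $V'$ and pairing $\langle\cdot,\cdot\rangle$. The problem to be solved is

$$VI(\mathcal Q,\varphi,K)\qquad \text{find } u\in K,\ p\in\partial\varphi(u):\quad \langle \mathcal Q(u)+p,v-u\rangle\ge0\quad\forall\,v\in K.$$

Here

- $K\subset V$ is closed and convex;
- $\mathcal Q:K\to V'$ is monotone and hemicontinuous;
- $\varphi:V\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous (lsc), with $K\subset\operatorname{dom}\partial\varphi$.

Proximal methods for such problems go back to MARTINET [11] and ROCKAFELLAR [14]. KAPLAN and TICHATSCHKE [6]–[9] coupled them with a successive approximation of the data. They also allowed the regularizing functional to degenerate in directions in which $\mathcal Q$ has a *reserve of monotonicity*, measured by a symmetric operator $\mathcal B$. Our subject is Theorem 1 of [9], the convergence theorem for their *generalized proximal point method (GPP-method)*.

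The only proof of this theorem known to us is the one in [9]. It uses a Lyapunov function made of a Bregman distance and a quadratic term in $\mathcal B$. Limit points are identified by a version of Minty's lemma, proved through an auxiliary maximal monotone inclusion. Strong convergence requires a further estimate with seven terms. For most of the Lyapunov estimate, and for the uniqueness of the weak limit, the reader is referred to [7].

We work with the Bregman distance alone. Although it need not be coercive, summing the one-step inequality places beside it the sum of the terms $\langle\mathcal B(u^k-u),u^k-u\rangle$, where $u^k$ are the iterates and $u$ is a solution. *The last term of this sum restores coercivity, and the convergence of the sum gives what is needed for strong convergence.* The composite Lyapunov function and the second estimate thus both disappear. The auxiliary inclusion is replaced by a standard argument along a segment.

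The individual tools are known. The three-point identity is due to CHEN and TEBOULLE [3]; see [5] for its use in inexact methods. Summing first and absorbing the linear error terms afterwards is done, for instance, in [15]. The argument along a segment is MINTY's [12], and the passage to the limit preceding it follows [9]. The comparison of two weak limit points is the classical one from [14], in the Bregman form found, for example, in [13, Proposition 2.7 and Example 2.9].

Besides elementary facts on convexity and weak convergence, the proof of the main theorem uses two textbook results. The first makes the subproblems solvable, and the second supplies the subgradient $p$ at the very end.

**(E)** If $M\subset V$ is nonempty, closed and convex, and $T:M\to V'$ is hemicontinuous and strongly monotone, then some $x\in M$ satisfies $\langle T(x),v-x\rangle\ge0$ for all $v\in M$ (see [2]).

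**(S)** If $f_1,f_2$ are proper, convex and lsc on $V$ and $\operatorname{dom}f_2\cap\operatorname{int}\operatorname{dom}f_1\ne\emptyset$, then $\partial(f_1+f_2)=\partial f_1+\partial f_2$ (see [1, Chapter 16]).

Section 2 recalls the method and its hypotheses. Section 3 contains the proof of the main theorem, followed by a short derivation of Theorem 2 of [9]. Section 4 deals with minimal surfaces, and Section 5 sums up.

## 2 Generalized proximal point method

The solution set of $VI(\mathcal Q,\varphi,K)$ is denoted by $S$.

**Assumption 1**

- (1-i) $K\cap\operatorname{int}\operatorname{dom}\partial\varphi\neq\emptyset$.
- (1-ii) There is a linear, continuous, symmetric and monotone operator $\mathcal B:V\to V'$ whose seminorm $|v|_{\mathcal B}:=\langle\mathcal Bv,v\rangle^{1/2}$ satisfies
$$\langle\mathcal Q(u)-\mathcal Q(v),u-v\rangle\ge|u-v|_{\mathcal B}^2\quad\forall\,u,v\in K.$$
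- (1-iii) $S\ne\emptyset$.

The data are approximated by closed convex sets $K^k\subset K$ and convex functionals $\varphi_k:V\to\mathbb R\cup\{+\infty\}$. Each $\varphi_k$ has a hemicontinuous Gâteaux derivative on $K$. The regularizing functional $r:V\to\mathbb R$ is convex and Gâteaux differentiable, with Bregman distance

$$D(u,v):=r(u)-r(v)-\langle\nabla r(v),u-v\rangle\ \ge 0 .$$

We fix sequences of parameters with

$$0<\chi_k\le\bar\chi<\infty,\qquad \delta_k,h_k,\sigma_k\ge0,\qquad\sum_{k=1}^\infty\frac{\delta_k+h_k+\sigma_k}{\chi_k}<\infty. \tag{1}$$

In particular, $\delta_k,h_k,\sigma_k\to0$.

**GPP-Method:** Start from $u^1\in K$. For $k=1,2,\dots$ choose $u^{k+1}\in K^k$ such that, for all $v\in K^k$,

$$(P^k)\qquad\big\langle\mathcal Q(u^{k+1})+\nabla\varphi_k(u^{k+1})+\chi_k\big(\nabla r(u^{k+1})-\nabla r(u^k)\big),v-u^{k+1}\big\rangle\ge-\delta_k\|v-u^{k+1}\|.$$

**Assumption 2**

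- (2-i) $\nabla r$ is Lipschitz continuous on $K$, with constant $L$.
- (2-ii) For some $\tilde\chi\ge0$ and $m>0$,
$$D(u,v)+\tfrac{\tilde\chi}2|u-v|_{\mathcal B}^2\ge m\|u-v\|^2\quad\forall\,u,v\in K.$$
- (2-iii) Every $v\in K$ admits points $v^k\in K^k$ with $v^k\rightharpoonup v$, $\ \mathcal Q(v^k)\to\mathcal Q(v)$ in norm, and $\varphi_k(v^k)\to\varphi(v)$.
- (2-iv) $\varphi_k\ge\varphi$ on $K$ for all $k$.
- (2-v) For some $u\in S$ there are $c\ge0$ and points $w^k\in K^k$ with
$$\|w^k-u\|\le ch_k,\qquad\|\mathcal Q(w^k)-\mathcal Q(u)\|_{V'}\le c\sigma_k,\qquad\varphi_k(w^k)-\varphi(u)\le c\sigma_k.$$

In the last case we say that (2-v) *holds at $u$*. The constant $c$ may depend on $u$.

**Remark 1** These are the hypotheses of [9], with all summability conditions collected in (1). There, (1-ii), (2-i) and (2-ii) are imposed on the whole domain of $\mathcal Q$, which may be larger than $K$. The normalization $2\bar\chi\tilde\chi<1$ of [9] plays no role here. We use (2-ii) only through its consequence

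$$\mu\|u-v\|^2\le D(u,v)+\bar\chi^{-1}|u-v|_{\mathcal B}^2\quad\forall\,u,v\in K, \tag{2}$$

where $\mu:=m/\max\{1,\tilde\chi\bar\chi/2\}$. ◇

## 3 Convergence analysis

Let $\{u^k\}$ be generated by the method. Within step $k$ we abbreviate

$$x:=u^{k+1},\qquad z^k:=\nabla r(u^{k+1})-\nabla r(u^k).$$

For $v\in K^k$, convexity and (2-iv) give $\langle\nabla\varphi_k(x),v-x\rangle\le\varphi_k(v)-\varphi(x)$. Hence, by (1-ii) and $(P^k)$,

$$\begin{aligned}|x-v|_{\mathcal B}^2+\langle\mathcal Q(v),x-v\rangle+\varphi(x)-\varphi_k(v)&\le\langle\mathcal Q(x),x-v\rangle+\varphi(x)-\varphi_k(v)\\&\le\chi_k\langle z^k,v-x\rangle+\delta_k\|v-x\|\qquad\forall\,v\in K^k.\end{aligned}\tag{3}$$

**Lemma 1** *Assume (1), (1-ii), (2-i), (2-ii) and (2-iv), and let (2-v) hold at $u\in S$. Then $\{u^k\}$ is bounded, $\{D(u,u^k)\}$ converges, and*

$$|u^k-u|_{\mathcal B}\to0,\qquad\|u^{k+1}-u^k\|\to0.$$

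**Proof.** Put $e_k:=\|u^k-u\|$ and $d_k:=D(u,u^k)$. The letter $C$ denotes constants independent of $k$. We take $v=w^k$ in (3) and replace $w^k$ by $u$ in each term. By (2-v), (2-i) and the boundedness of $\{\mathcal Q(w^k)\}$,

$$\begin{aligned}
|x-w^k|_{\mathcal B}^2&\ge|x-u|_{\mathcal B}^2-Ch_ke_{k+1},\\
\langle\mathcal Q(w^k),x-w^k\rangle-\varphi_k(w^k)&\ge\langle\mathcal Q(u),x-u\rangle-\varphi(u)-C(\sigma_ke_{k+1}+h_k+\sigma_k),\\
\langle z^k,w^k-x\rangle&\le\langle z^k,u-x\rangle+Ch_k(e_k+e_{k+1}),
\end{aligned}$$

and $\|w^k-x\|\le C+e_{k+1}$. Since $u\in S$ and $x\in K$,

$$\langle\mathcal Q(u),x-u\rangle+\varphi(x)-\varphi(u)\ge0. \tag{4}$$

Expanding the definition of $D$ gives the three-point identity

$$\langle z^k,u-x\rangle=d_k-d_{k+1}-D(u^{k+1},u^k).$$

We insert these relations into (3), divide by $\chi_k\le\bar\chi$, and obtain

$$d_{k+1}+a_k\le d_k+\varepsilon_k(1+e_k+e_{k+1}), \tag{5}$$

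where

$$a_k:=D(u^{k+1},u^k)+\bar\chi^{-1}|u^{k+1}-u|_{\mathcal B}^2,\qquad\varepsilon_k:=C\,\frac{\delta_k+h_k+\sigma_k}{\chi_k}.$$

By (1), $E:=\sum_k\varepsilon_k$ is finite. By (2), $\mu e_{n+1}^2\le d_{n+1}+a_n$. Summation of (5) therefore yields

$$\mu e_{n+1}^2\ \le\ d_{n+1}+\sum_{k=1}^na_k\ \le\ d_1+E\Big(1+2\max_{k\le n+1}e_k\Big). \tag{6}$$

Whenever $e_{n+1}$ exceeds all its predecessors, (6) gives $\mu e_{n+1}^2\le d_1+E(1+2e_{n+1})$, which bounds $e_{n+1}$ independently of $n$. So $\{e_k\}$ is bounded.

Now (5) shows that the positive increments of the nonnegative sequence $\{d_k\}$ are summable, so this sequence converges. By (6), $\sum_k a_k<\infty$. Thus $|u^k-u|_{\mathcal B}\to0$ and $D(u^{k+1},u^k)\to0$. The former implies $|u^{k+1}-u^k|_{\mathcal B}\to0$, and (2) gives $\|u^{k+1}-u^k\|\to0$. □

**Theorem 1** (cf. [9, Theorem 1]) *Suppose that (1) and Assumptions 1 and 2 hold.*

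*(i) Every problem $(P^k)$ has a solution. Any sequence $\{u^k\}$ of the GPP-method is bounded, and all its weak limit points lie in $S$.*

*(ii) Let (2-v) hold at every $u\in S$, and let*

$$v^k\in K^k,\ \ v^k\rightharpoonup v\quad\Longrightarrow\quad\nabla r(v^k)\rightharpoonup\nabla r(v). \tag{7}$$

*Then $\{u^k\}$ converges weakly to a point of $S$.*

*(iii) Let (2-v) hold at every $u\in S$, and let $\mathcal B+\hat{\mathcal B}$ be strongly monotone for some compact linear operator $\hat{\mathcal B}:V\to V'$. Then $\{u^k\}$ converges strongly to a point of $S$. Condition (7) is not required for this.*

**Proof.** (i) The set $K^k$ is nonempty by (2-v). On it, the operator $T:=\mathcal Q+\nabla\varphi_k+\chi_k(\nabla r-\nabla r(u^k))$ is hemicontinuous, and (1-ii) and (2) give

$$\langle T(v)-T(w),v-w\rangle\ge|v-w|_{\mathcal B}^2+\chi_k\big(D(v,w)+D(w,v)\big)\ge\chi_k\mu\|v-w\|^2.$$

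By (E), problem $(P^k)$ is solvable, even with $\delta_k=0$.

Lemma 1 and (2-i) show that $\{u^k\}$ is bounded and $\|z^k\|_{V'}\to0$. Let $u^{k+1}\rightharpoonup u$ along a subsequence; then $u\in K$. Given $v\in K$, insert the points $v^k$ of (2-iii) into (3) and discard the term $|x-v^k|^2_{\mathcal B}$. The right-hand side tends to zero and $\varphi$ is weakly lsc, so

$$\langle\mathcal Q(v),v-u\rangle+\varphi(v)-\varphi(u)\ge0\quad\forall\,v\in K.$$

Replace $v$ by $u+t(v-u)$, $0<t\le1$, use the convexity of $\varphi$, divide by $t$ and let $t\downarrow0$. By hemicontinuity,

$$\langle\mathcal Q(u),v-u\rangle+\varphi(v)-\varphi(u)\ge0\quad\forall\,v\in K.$$

This says that $-\mathcal Q(u)\in\partial(\varphi+\iota_K)(u)$, where $\iota_K$ is the indicator function of $K$. By (1-i) and (S), $-\mathcal Q(u)\in\partial\varphi(u)+\partial\iota_K(u)$, that is, $u\in S$.

(ii) Let $u,u'$ be weak limit points. They lie in $S$, so Lemma 1 applies to both. First,

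$$|u-u'|_{\mathcal B}\le|u-u^k|_{\mathcal B}+|u^k-u'|_{\mathcal B}\to0.$$

Second, the sequence

$$\langle\nabla r(u^k),u-u'\rangle=r(u)-r(u')-D(u,u^k)+D(u',u^k)$$

converges. Condition (7) applies to weakly convergent subsequences of the points $u^{k+1}\in K^k$, because the missing indices can be filled by (2-iii). Computing the limit along subsequences tending weakly to $u$ and to $u'$, we find

$$0=\langle\nabla r(u)-\nabla r(u'),u-u'\rangle=D(u,u')+D(u',u).$$

Now (2) gives $u=u'$. A bounded sequence in $V$ with only one weak limit point converges weakly.

(iii) Let $u^{k_j}\rightharpoonup u$. Then $u\in S$, and Lemma 1 gives $|u^k-u|_{\mathcal B}\to0$. Since $\hat{\mathcal B}$ is compact,

$$\langle(\mathcal B+\hat{\mathcal B})(u^{k_j}-u),u^{k_j}-u\rangle\to0,$$

whence $u^{k_j}\to u$ in norm. Consequently $D(u,u^{k_j})\le L\|u^{k_j}-u\|^2\to0$. The whole sequence $\{D(u,u^k)\}$ converges, so its limit is zero, and (2) yields $\|u^k-u\|\to0$. □

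This completes the proof of the main theorem. The remainder of the paper derives the companion results of [9] from the same lemma.

**Remark 2** The proof also covers the sets $K^k\not\subset K$ of [9, Remark 1]. Let $\varphi=\varphi_k=0$, let $\mathcal Q$ be defined and hemicontinuous on $V$, and let (1-ii), (2-i), (2-ii) hold on $V$. In Lemma 1 the inclusion $K^k\subset K$ then enters only through (4), and it can be replaced by

$$\langle\mathcal Q(u),v-u\rangle\ge-Ch_k(1+\|v-u\|^2)\quad\forall\,v\in K^k. \tag{8}$$

Indeed, the right-hand side of (5) gains the term $\varepsilon_ke_{k+1}^2$. Start the summation at an index $N$ with $\sum_{k\ge N}\varepsilon_k\le\mu/2$. When $e_{n+1}$ exceeds its predecessors, the new terms total at most $\frac\mu2e_{n+1}^2$ and are absorbed on the left of (6). The rest of the proof is unchanged.

Theorem 1 thus remains valid if (8) holds at each solution where (2-v) is used, and if all weak limit points of sequences $v^k\in K^k$ lie in $K$. ◇

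Under the hypotheses of Lemma 1, fix a closed ball $\mathbb B_\rho\subset V$ that contains $\{u^k\}$ and meets $S$. Put $S^*:=S\cap\mathbb B_\rho$, and let $Y\supset V$ be a Banach space.

**Assumption 3** There is a function $\tau:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that

$$\xi(v,u):=\langle\mathcal Q(v),v-u\rangle+\varphi(v)-\varphi(u)\ge\tau(\operatorname{dist}_Y(v,S^*))\quad\forall\,u\in S^*,\ v\in K\cap\mathbb B_\rho.$$

**Theorem 2** (cf. [9, Theorem 2]) *Let the hypotheses of Lemma 1 hold with some $u\in S^*$. If Assumption 3 holds and $\mathcal Q$ is bounded on $K\cap\mathbb B_\rho$, then $\operatorname{dist}_Y(u^k,S^*)\to0$.*

**Proof.** Take $v=w^k$ in the second inequality of (3). Its right-hand side tends to zero by Lemma 1. As $\{\mathcal Q(u^k)\}$ is bounded, (2-v) gives

$$\limsup_{k\to\infty}\xi(u^k,u)\le0. \tag{9}$$

Fix $s>0$. If $\operatorname{dist}_Y(u^k,S^*)\ge s$, then some point $y=u+t(u^k-u)$, $0<t\le1$, satisfies $\operatorname{dist}_Y(y,S^*)=s$. The monotonicity of $\mathcal Q$ and the convexity of $\varphi$ give

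$$0<\tau(s)\le\xi(y,u)\le t\,\xi(u^k,u)\le\xi(u^k,u).$$

By (9), this can happen for only finitely many $k$. □

## 4 Application to minimal surface problems

### Formulation of the problem

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon with boundary $\Gamma$. Take $V=H^1(\Omega)$, $\varphi=\varphi_k=0$ and

$$\langle\mathcal Q(u),v\rangle=\int_\Omega A(\nabla u)\cdot\nabla v\,dx,\qquad A(\zeta):=\frac{\zeta}{\sqrt{1+|\zeta|^2}}.$$

We have $|A|\le1$, and the Jacobian of $A$ at $\zeta$ is symmetric with eigenvalues in $[(1+|\zeta|^2)^{-3/2},1]$. So $\mathcal Q$ is bounded, monotone and Lipschitz continuous on $V$. For $g,\psi\in H^2(\Omega)$ with $\psi\le g$ on $\Gamma$, put

$$K=\{v\in V:\ v=g\text{ on }\Gamma,\ v\ge\psi\text{ a.e. in }\Omega\}.$$

Consider a regular sequence of triangulations with mesh sizes $h_k$. The set $K^k$ consists of the continuous piecewise linear functions that equal $g$ at the boundary nodes and are at least $\psi$ at all nodes. In the problem without obstacle, the conditions involving $\psi$ are omitted. For nodal interpolation $I_k$ we use the standard estimate (see [4, Section 3.2])

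$$\|f-I_kf\|_{H^1(\Omega)}\le Ch_k\|f\|_{H^2(\Omega)}. \tag{10}$$

### Convergence of the GPP-method

Theorem 3 of [9] states weak convergence in $H^1$ for a solution in $H^2$, and convergence in $W^{1,1}$ if the solution also lies in $W^{1,\infty}$. We do not need the latter condition. Passing from strict monotonicity to convergence of gradients is an idea of LERAY and LIONS [10]. The weighted Hölder inequality below adapts the weighted Cauchy–Schwarz inequality in [9, Proposition 2].

**Theorem 3** *In this setting, with or without obstacle, suppose that there is a solution $u\in H^2(\Omega)$. Let $r=\|\cdot\|^2$, and let (1) hold with $\sigma_k=h_k$. Then all problems $(P^k)$ are solvable, $u^k\rightharpoonup u$ in $H^1(\Omega)$, and $u^k\to u$ in $W^{1,q}(\Omega)$ for every $1\le q<2$.*

**Proof.** Conditions (1-ii), (2-i), (2-ii) and (2-iv) hold on $V$ with $\mathcal B=0$. By (10), condition (2-v) holds at $u$ with $w^k=I_ku$. Solvability follows from (E) as before.

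We next verify (8). For $v\in K^k$ put $y:=v+u-I_ku$ and $\eta:=(\psi-y)^+$, with $\eta:=0$ if there is no obstacle. Then $y=g$ on $\Gamma$, so $\eta\in H_0^1(\Omega)$ and $y+\eta\in K$. In the obstacle case $v\ge I_k\psi$, and hence

$$0\le\eta\le|\psi-I_k\psi|+|u-I_ku|.$$

Thus $\|\eta\|_{L^2}\le Ch_k$. Since $u$ is a solution and $A(\nabla u)\in[H^1(\Omega)]^2$,

$$\langle\mathcal Q(u),v-u\rangle\ge\langle\mathcal Q(u),v-y-\eta\rangle=\langle\mathcal Q(u),I_ku-u\rangle+\int_\Omega\eta\operatorname{div}A(\nabla u)\,dx\ge-Ch_k. \tag{11}$$

By Remark 2, Lemma 1 applies. So $\{u^k\}$ is bounded in $V$, and (9) follows as before. Together with (11) and monotonicity, this gives

$$\langle\mathcal Q(u^k)-\mathcal Q(u),u^k-u\rangle\to0.$$

Put $G_k:=|\nabla u^k-\nabla u|$ and $W_k:=1+|\nabla u^k|+|\nabla u|$. The lower bound for the Jacobian of $A$ shows that $\int_\Omega G_k^2W_k^{-3}dx\to0$, while $\{W_k\}$ is bounded in $L^2(\Omega)$. Let $\theta:=(2-q)/3$. From $G_k\le W_k$ and $q\ge2\theta$ we get $G_k^q\le(G_k^2W_k^{-3})^\theta\,W_k^{2(1-\theta)}$. Hölder's inequality yields

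$$\int_\Omega G_k^q\,dx\le\Big(\int_\Omega G_k^2W_k^{-3}dx\Big)^{\theta}\Big(\int_\Omega W_k^2\,dx\Big)^{1-\theta}\to0.$$

Poincaré's inequality for $u^{k+1}-I_ku\in W_0^{1,q}(\Omega)$ and (10) now give $u^k\to u$ in $W^{1,q}(\Omega)$. Being bounded in $H^1(\Omega)$, the sequence also converges weakly to $u$ in that space. □

## 5 Conclusion

The convergence theorem for the GPP-method rests on the single summed inequality (6). Its two outer members bound the iterates. Its middle member shows that the steps tend to zero and that the iterates converge in the seminorm $|\cdot|_{\mathcal B}$. In [9], convergence in this seminorm is obtained last, by a separate estimate that uses the weak convergence of the whole sequence. Here it is available before any limit point is chosen. This order of the argument shortens the proof, and it also makes part (iii) of Theorem 1 independent of the weak continuity condition (7).

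## References

[1] Bauschke, H. H., and Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, New York, 2011.

[2] Browder, F. E. Nonlinear monotone operators and convex sets in Banach spaces. *Bull. Amer. Math. Soc. 71* (1965), 780–785.

[3] Chen, G., and Teboulle, M. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim. 3* (1993), 538–543.

[4] Ciarlet, P. G. *The Finite Element Method for Elliptic Problems.* North-Holland, Amsterdam, 1978.

[5] Eckstein, J. Approximate iterations in Bregman-function-based proximal algorithms. *Math. Programming 83* (1998), 113–123.

[6] Kaplan, A., and Tichatschke, R. Prox-regularization and solution of ill-posed elliptic variational inequalities. *Applications of Mathematics 42* (1997), 111–145.

[7] Kaplan, A., and Tichatschke, R. A general view on proximal point methods to variational inequalities in Hilbert spaces – iterative regularization and approximation. *J. Nonlinear Convex Anal. 2* (2001), 305–332.

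[8] Kaplan, A., and Tichatschke, R. Proximal-based regularization methods and successive approximation of variational inequalities in Hilbert spaces. *Control and Cybernetics 31* (2002), no. 3.

[9] Kaplan, A., and Tichatschke, R. *Proximal Point Method and Elliptic Regularization.* Forschungsbericht 2007-2, Universität Trier, Mathematik/Informatik, 2007.

[10] Leray, J., and Lions, J.-L. Quelques résultats de Višik sur les problèmes elliptiques non linéaires par les méthodes de Minty–Browder. *Bull. Soc. Math. France 93* (1965), 97–107.

[11] Martinet, B. Régularisation d'inéquations variationnelles par approximations successives. *RIRO 4* (1970), 154–159.

[12] Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J. 29* (1962), 341–346.

[13] Nguyen, Q. V. Variable quasi-Bregman monotone sequences. arXiv:1505.04460, 2015.

[14] Rockafellar, R. T. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim. 14* (1976), 877–898.

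[15] Schmidt, M., Le Roux, N., and Bach, F. Convergence rates of inexact proximal-gradient methods for convex optimization. arXiv:1109.2415, 2011.
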